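\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\PoND}{\mathsf{PoND}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Top}{top}

\title{The Price of Every Lorenz-Consistent Pay Rule\\ in Multi-Agent Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A principal who motivates a team through success-contingent pay loses utility when pay inequality is restricted. This loss has been studied for equal pay and for caps on the ratio of the highest to the lowest payment. We determine it, up to an absolute constant factor, for every \emph{Lorenz-consistent} pay rule, a class that includes caps on the Gini, Theil and Atkinson indices. Let $h$ be the threshold at which the rule allows the best-paid $n^{-h}$ fraction of a team to receive a share $h$ of the payroll. With $n$ agents and additive, submodular or XOS rewards, the worst-case loss is a factor $\Theta(1/h)$. A fixed cap therefore costs $\Theta(\log n/\log\log n)$ if it is placed on the coefficient of variation, $\Theta(\sqrt{\log n})$ on the Theil index, and a constant on the Gini index.

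For submodular rewards and $n\to\infty$, we find the exact price of every such rule whose limiting $h$ lies outside $(\frac12,\frac34)$, and the price of the others within $10\%$. In particular, a Gini cap $\gamma\le\frac12$ costs exactly $1/\gamma$. For submodular rewards we also give a single polynomial-time algorithm that, using value queries and a membership oracle for the rule, approximates the best compliant contract within an absolute constant.
\end{abstract}

\section{Introduction}

Contract theory asks how to pay for effort that cannot be observed. In its team version \cite{H82,BFN06,DEFK23}, several agents work on one project, and the principal sees only whether the project succeeds. She promises each agent she hires a share of the reward. The share needed to make an agent work depends on his cost and on how much the project relies on him, so the most profitable contract can be very unequal.

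Organizations and regulators often limit this inequality, and Ding, Li and Sun \cite{DLS26} asked how the principal's utility depends on the strictness of the limit. They measured inequality by the \emph{wage ratio}, the highest payment divided by the lowest. Their work and that of Feldman, Gal-Tzur, Ponitka and Schlesinger \cite{FGPS26} give a discouraging answer. With $n$ agents and submodular rewards, every constant cap on the wage ratio costs a factor $\Theta(\log n/\log\log n)$ in the worst case. A constant loss is obtained in \cite{DLS26} by letting the ratio grow polynomially in $n$.

The wage ratio is only one way to measure inequality. Statistical agencies report the Gini index, economists also use the Theil and Atkinson indices, and minimum wages are often stated relative to average pay. The existing results do not say whether the unbounded loss comes from limiting inequality or from the choice of measure. They also do not tell a regulator which measure to choose.

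In this paper, we treat all these limits together. We assume only that a rule which accepts a distribution of pay also accepts every more equal one, where ``more equal'' refers to the classical Lorenz order \cite{A70,F85}. We show that a single number governs the price of every such rule, and that familiar measures of inequality have very different prices.

\subsection{Contribution}

The price of a pay rule $\R$, written $\PoND(\R,n)$, is the worst-case ratio between the principal's optimal utility without and with the rule, over instances with at most $n$ agents. Let $\Lambda_\R(p)$ be the supremum of the payroll shares that $\R$ allows the best-paid $p$ fraction of a team to receive. The \emph{allowance} $h=h_\R(n)$ is the solution of
\[
\Lambda_\R(n^{-h})=h .
\]

\noindent\textbf{Main Result 1:} For every Lorenz-consistent rule $\R$, every $n\ge2$, and additive, submodular or XOS rewards,
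\[
\frac{1}{2h_\R(n)}\le\PoND(\R,n)\le\frac{13}{h_\R(n)} .
\]

The constants do not depend on the rule, so the rule may vary with $n$. The known orders $\Theta(\log n/\log\log n)$ for a constant wage ratio \cite{FGPS26} and $\Theta(1/\delta)$ for wage ratio $n^\delta$ with fixed $\delta\in(0,1)$ \cite{DLS26} are special cases. Table~\ref{tab} lists further ones. The theorem also implies that imposing several rules at once costs at most $26$ times as much as imposing the most expensive of them.

The order $\Theta(1/h)$ persists when the objective is reward or welfare, and, for the principal's utility, when agents have combinatorial actions. It does not extend to subadditive rewards: there, every fixed rule that forbids anything has price $\Theta(\sqrt n)$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Rule & $\Lambda_\R(p)$ as $p\to0$ & Price as $n\to\infty$\\
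\hline
wage ratio $\le\beta$ & $\Theta(p)$ & $\Theta(\frac{\log n}{\log\log n})$ \cite{DLS26,FGPS26}\\
coefficient of variation $\le\tau$ & $\Theta(\sqrt p)$ & $\Theta(\frac{\log n}{\log\log n})$\\
\hline
Theil index $\le\tau$ & $\sim\tau/\ln(1/p)$ & $\Theta(\sqrt{\log n})$\\
\hline
Gini index $\le\gamma$ & $\to\gamma$ & $\to1/\gamma$\\
an Atkinson index $\le\gamma$ & $\to\gamma$ & $\to1/\gamma$\\
lowest pay $\ge(1-\gamma)\cdot$mean pay & $\to\gamma$ & $\to1/\gamma$\\
\hline
\end{tabular}
\caption{Prices for submodular rewards and fixed $\beta\ge1$, $\tau>0$ and $\gamma\in(0,\frac12]$ (Corollaries~\ref{cor:rates} and~\ref{cor:gini}).}
\label{tab}
\end{table}

We next look for exact values. As $n$ grows, the allowance tends to $\eta=\lim_{p\to0}\Lambda_\R(p)$, the share that a vanishing fraction of the team may receive.

\medskip
\noindent\textbf{Main Result 2:} For submodular rewards and a fixed Lorenz-consistent rule, the limit of the price as $n\to\infty$ is
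\begin{itemize}
\item infinite if $\eta=0$, and exactly $1/\eta$ if $0<\eta\le\frac12$;
\item between $1$ and $1.1$ times $\max\{1/\eta,\,1+\sqrt{1-\eta}\}$ if $\frac12<\eta<\frac34$;
\item exactly $1+\sqrt{1-\eta}$ if $\eta\ge\frac34$.
\end{itemize}

The upper bounds all come from a minimum wage. For $\gamma\le\frac12$, every submodular instance has a contract that pays each hired agent at least $1-\gamma$ times the mean and keeps a $\gamma$ fraction of the optimal utility. This one contract meets the Gini cap $\gamma$ and all Atkinson caps $\gamma$, and no better guarantee is possible under any one of them. Moreover, a rule has bounded price if and only if it accepts everything that some minimum wage $(1-\eps)\cdot\text{mean}$, with $\eps>0$, accepts.

Finally, on a given instance the best compliant contract may be much better than the worst case suggests. It can always be approximated.

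\medskip
\noindent\textbf{Main Result 3:} For submodular rewards, a deterministic polynomial-time algorithm approximates the best compliant contract within an absolute constant, for every Lorenz-consistent rule. It uses value queries and a membership oracle for the rule.

\subsection{Related Work}

\paragraph{Multi-agent contracts.}
The model goes back to \cite{H82,BFN06}. D\"utting, Ezra, Feldman and Kesselheim gave constant approximations for submodular and XOS rewards \cite{DEFK23} and introduced combinatorial actions for teams \cite{DEFK25}. We use their method of raising payments by a constant factor and then maximizing a potential \cite{DEFK25,DEFK25b}. Splitting a team into parts of small payroll appears in work on budgets \cite{FGPS25}.

\paragraph{Fairness in contracts.}
The price of non-discrimination was introduced in \cite{FMX24} for agents with individual outcomes. Anonymous contracts for such agents are studied in \cite{BDLPR26}. For a joint outcome, the closest papers are \cite{DLS26} and \cite{FGPS26}. The latter proves the tight equal-pay bound for XOS rewards with combinatorial actions, and gives constant approximations to the best equal-pay contract. Our main lower-bound instance is a smooth version of the one in \cite{DLS26}, and our partition extends the greedy bucketing of \cite{FGPS26}. For subadditive rewards, equal pay costs $\Theta(\sqrt n)$ \cite{FGPS26,EFMS26}. Castiglioni, Chen and Li \cite{CCL25} study envy-freeness under swaps, which is not a condition on the pay distribution alone. Their optimal contracts raise low payments to a common floor, an operation we also use. We know of no earlier bounds in this model for general inequality indices.

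\paragraph{Inequality measurement.}
Lorenz consistency is the standard requirement on a relative inequality measure \cite{A70,F85}. Prices of fairness in resource allocation are studied in \cite{BFT11}, and majorization has been used to handle many fairness objectives at once, for example in \cite{BMSW24}.

\section{Preliminaries}

\paragraph{Multi-agent hidden-action setting.}
Each agent in $N=[n]$ either works, at cost $c_i>0$, or shirks at no cost. If the set $S$ works, the project succeeds with probability $f(S)$ and then gives the principal reward $1$. The function $f:2^N\to[0,1]$ is monotone with $f(\emptyset)=0$. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

The function $f$ is \emph{submodular} if $f(i\mid S)$ is nonincreasing in $S$, \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$. Each class is contained in the next \cite{LLN06}. If $f$ is XOS, every set $S$ has \emph{supporting weights} $a_i\ge0$ with
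\begin{equation}\label{eq:support}
a(S)=f(S),\qquad a(T)\le f(T)\ \ (T\subseteq S),\qquad f(i\mid S\setminus\{i\})\le a_i\ \ (i\in S).
\end{equation}
The third property follows from the first two.

\paragraph{Optimal contract design.}
A \emph{contract} $(S,w)$ pays $w_i>0$ upon success to each member $i$ of the team $S$, pays nothing to the others, and makes it a pure Nash equilibrium for exactly $S$ to work. Unpaid agents always shirk, so the equilibrium condition is
\[
w_i\,f(i\mid S\setminus\{i\})\ge c_i\qquad\text{for all }i\in S .
\]
The \emph{payroll} is $w(S)$, and the principal's utility is $(1-w(S))f(S)$. The empty contract has utility $0$. Let $\OPT$ be the largest utility, and assume $\OPT>0$.

In upper-bound proofs, $S^*=[m]$ is an optimal team, $\alpha_1\ge\dots\ge\alpha_m$ are its payments, and $A=\alpha(S^*)<1$. With $a$ denoting supporting weights of $S^*$,
\begin{equation}\label{eq:opt}
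\OPT=(1-A)\,a(S^*),\qquad c_i\le\alpha_ia_i\ \ (i\in S^*).
\end{equation}

\paragraph{Pay rules.}
A \emph{pay vector} is a vector of positive numbers of any finite length. For a pay vector $w$ of length $s$, let $\Top_k(w)$ be the sum of its $k$ largest entries. Define $L_w:[0,1]\to[0,1]$ by $L_w(k/s)=\Top_k(w)/\Top_s(w)$ and linear interpolation. This is the Lorenz curve read from the top. It is concave and nondecreasing, with $L_w(0)=0$ and $L_w(p)\ge p$.

\begin{definition}
A \emph{Lorenz-consistent pay rule}, or simply a \emph{rule}, is a nonempty set $\R$ of pay vectors such that $w\in\R$ and $L_v\le L_w$ imply $v\in\R$.
\end{definition}

Equivalently, membership is unaffected by permuting, rescaling or replicating a vector, and is preserved by equalizing transfers from richer to poorer agents \cite{F85}. Every rule contains all constant vectors, including those of length one. A contract $(S,w)$ is \emph{compliant} if $w\in\R$ or $S=\emptyset$. As in \cite{DLS26}, the rule concerns only the team. Let $\OPT_\R$ be the supremum of the utilities of compliant contracts.

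Write $r_i=w_i/\bar w$ for pay relative to the mean $\bar w$. A cap on any of the following standard indices defines a rule:
\begin{itemize}
\item the wage ratio $\max_ir_i/\min_ir_i$;
\item the coefficient of variation $(\frac1s\sum_i(r_i-1)^2)^{1/2}$;
\item the Theil index $\frac1s\sum_ir_i\ln r_i$;
\item the Gini index $\frac1{2s^2}\sum_{i,j}|r_i-r_j|$;
\item the Atkinson index $1-(\frac1s\sum_ir_i^\theta)^{1/\theta}$ of order $\theta<1$, with the geometric mean at $\theta=0$.
\end{itemize}
For $\eps\in(0,1)$, the \emph{wage floor} $\F_\eps=\{w:\min_ir_i\ge1-\eps\}$ is also a rule.

\paragraph{The price and the allowance of a rule.}
For a class of reward functions, $\PoND(\R,n)$ is the supremum of $\OPT/\OPT_\R$ over instances in the class with at most $n$ agents. It is nondecreasing in $n$, and we denote its limit by $\PoND(\R,\infty)$.

Let $\Lambda_\R(p)=\sup_{w\in\R}L_w(p)$. This function is nondecreasing and $\Lambda_\R(p)/p$ is nonincreasing, because the same holds for each $L_w$. Hence $\Lambda_\R$ is continuous on $(0,1]$, and the following quantities are well defined.

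\begin{definition}
For $n\ge2$, the \emph{allowance} $h_\R(n)$ is the unique $h\in(0,1]$ with $\Lambda_\R(n^{-h})=h$. The \emph{limiting allowance} is $\eta_\R=\lim_{p\to0}\Lambda_\R(p)$.
\end{definition}

We drop $\R$ and $n$ when they are clear. We always have $h\ge\eta$. If $t>\eta$, then $\Lambda(n^{-t})<t$, and so $h<t$, for all large $n$. Thus $h\to\eta$.

\section{Tight PoND for Every Rule}\label{sec:all}

In this section, we show that the allowance determines the price.

\begin{theorem}\label{thm:all}
Let $\R$ be a Lorenz-consistent rule and $n\ge2$. For each of the classes of additive, submodular and XOS rewards,
\[
\frac1{2h_\R(n)}\le\PoND(\R,n)\le\frac{13}{h_\R(n)} .
\]
\end{theorem}

For the upper bound, we split the optimal team into $O(1/h)$ groups and hire from one of them. The obstacle is that compliance is not inherited by subteams: removing agents can make a team less equal. We therefore work with a weaker property, which is inherited and which can be turned into compliance by raising the lowest payments.

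Call a pay vector $x$ of length $s$ \emph{$B$-payable} if there is $w\in\R$ with
\[
\Top_k(x)\le B\,L_w(k/s)\qquad\text{for all }k\in[s].
\]
If the entries of $x$ sum to at most $B$, its \emph{filling to $B$} is the vector $y_i=\max\{x_i,\lambda\}$, where $\lambda\ge0$ is chosen so that the entries of $y$ sum to $B$.

\begin{lemma}\label{lem:fill}
\emph{(a)} Deleting or lowering entries preserves $B$-payability.
\emph{(b)} A pay vector is $B$-payable if and only if its sum is at most $B$ and its filling to $B$ lies in $\R$.
\end{lemma}

\begin{proof}
(a) Neither operation increases $\Top_k(x)$ or decreases $k/s$.

(b) If the filling $y$ lies in $\R$, take $w=y$. Conversely, suppose that $w$ shows $x$ to be $B$-payable. Taking $k=s$ shows that the sum of $x$ is at most $B$. Let $t$ be the number of entries of $x$ above $\lambda$. For $0\le k\le t$,
\[
L_y(k/s)=\Top_k(x)/B\le L_w(k/s),
\]
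and $L_y(1)=L_w(1)$. The curve $L_y$ is linear between consecutive points among $0,\frac1s,\dots,\frac ts,1$, and $L_w$ is concave. Hence $L_y\le L_w$ and $y\in\R$.
\end{proof}

The main step is the following partition.

\begin{lemma}\label{lem:part}
Let $0<\eps<h=h_\R(n)$ and $B>0$. Let $x_1\ge\dots\ge x_m>0$ have sum $X$, where $m\le n$. Then $[m]$ can be partitioned into at most
\[
1+\frac1h+\frac{2X}{\eps B}
\]
groups, each of which is a singleton or carries a $B$-payable subvector of $x$.
\end{lemma}

\begin{proof}
Let $p=n^{-h}$. Since $\Lambda(p)=h>\eps$, some $w\in\R$ has $L_w(p)\ge\eps$. By concavity and monotonicity, $L_w(t)\ge\eps\min\{t/p,1\}$ for all $t$. Also $L_w(t)\ge t$. So a subvector with $s$ entries, largest entry $z$ and sum $Y$ is $B$-payable whenever
\begin{equation}\label{eq:test}
sz\le B,\qquad\text{or}\qquad Y\le\eps B\ \text{ and }\ sz\le\eps B/p .
\end{equation}

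Set $\ell_1=1$. Given $\ell_j$, let $\ell_{j+1}$ be the least $\ell>\ell_j$ such that $(x_{\ell_j},\dots,x_\ell)$ is not $B$-payable, and stop if there is none. Suppose this produces $\ell_1<\dots<\ell_{K+1}$. The $K+1$ intervals that start at these indices partition $[m]$, and each is a singleton or $B$-payable. Put $Q=2X/(\eps B)$. We must show $K\le Q+1/h$, so assume $K>Q$.

Let $J_0=\{1\}$, and let $J_j=\{\ell_j,\dots,\ell_{j+1}\}$ for $j\in[K]$. Write $s_j=|J_j|$ and $X_j=x(J_j)$. Every index lies in at most two of these sets, so $\sum_{j=0}^KX_j\le2X$. Call $j\in[K]$ \emph{heavy} if $X_j>\eps B$ and \emph{light} otherwise. At most $Q$ indices are heavy.

For $j\in[K]$, the set $J_j$ fails both tests in \eqref{eq:test}. Hence $s_jx_{\ell_j}>B>\eps B$, and $s_jx_{\ell_j}>\eps B/p$ if $j$ is light. On the other hand, $x_{\ell_j}$ is a smallest entry of $J_{j-1}$, so $x_{\ell_j}\le X_{j-1}/s_{j-1}$. Using $\ln u\ge1-1/u$, we obtain
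\[
\ln\frac{s_j}{s_{j-1}}\ \ge\ 1-\frac{X_{j-1}}{\eps B}+\mathbf 1[j\text{ is light}]\cdot\ln\frac1p .
\]
Let $K'$ be the number of light indices. Summing over $j\in[K]$ gives
\[
\ln n\ \ge\ \ln s_K\ \ge\ K-Q+K'h\ln n\ \ge\ K'h\ln n .
\]
Thus $K'\le1/h$, and $K\le Q+1/h$.
\end{proof}

\begin{lemma}\label{lem:ub}
If $f$ is XOS and there are at most $n$ agents, then $\OPT\le\frac{13}{h}\OPT_\R$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,h)$ and apply Lemma~\ref{lem:part} with $x=2\alpha$ and $B=\frac12$. It partitions $S^*$ into at most $(8A+2)/\eps$ groups.

For a singleton group $\{i\}$, hire $i$ alone and pay him $\alpha_i$. By \eqref{eq:support} and \eqref{eq:opt}, $\alpha_if(\{i\})\ge\alpha_ia_i\ge c_i$. So this is a compliant contract with utility at least $(1-A)a_i$.

For any other group $G$, let $T\subseteq G$ maximize $\Phi(T)=f(T)-\sum_{i\in T}c_i/x_i$. Again by \eqref{eq:support} and \eqref{eq:opt},
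\[
f(T)\ge\Phi(T)\ge\Phi(G)\ge a(G)/2>0 .
\]
Removing an agent from $T$ does not increase $\Phi$, so $x_if(i\mid T\setminus\{i\})\ge c_i$ for all $i\in T$. By Lemma~\ref{lem:fill}, the filling of $(x_i)_{i\in T}$ to $\frac12$ lies in $\R$. Filling only raises payments, so it gives a compliant contract with team $T$ and utility at least $a(G)/4$.

In both cases, $(1-A)a(G)\le\max\{1,4(1-A)\}\OPT_\R$. Summing over the groups,
\[
\OPT\le\frac{\max\{1,4(1-A)\}(8A+2)}{\eps}\,\OPT_\R\le\frac{25}{2\eps}\,\OPT_\R .
\]
Now let $\eps$ tend to $h$.
\end{proof}

For the lower bound, the same instance works for all rules. For $A\in(0,1)$, the \emph{harmonic instance} has additive rewards $f(\{i\})=1/(iH_n)$, where $H_n=\sum_{j\le n}1/j$, and costs $c_i=Af(\{i\})^2$. Agent $i$ requires payment $Af(\{i\})$, so hiring everyone gives $\OPT\ge1-A$.

\begin{lemma}\label{lem:lb}
In the harmonic instance, every compliant contract $(T,w)$ with payroll $B$ satisfies
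\[
f(T)\le\frac{B\,\Lambda(p)}{A}+\frac{\ln(1/p)}{\ln n}\qquad\text{for all }p\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $u_1\ge\dots\ge u_s$ be the individual rewards of the members of $T$, and put $u(t)=u_{\lceil t\rceil}$. Then $f(T)=\int_0^su(t)\,dt$. The $j$th largest payment is at least $Au_j$, so
\[
A\int_0^{ps}u(t)\,dt\le B\,L_w(p)\le B\,\Lambda(p).
\]
Moreover $u_j\le1/(jH_n)$, so $u(t)\le1/(t\ln n)$ and $\int_{ps}^su(t)\,dt\le\ln(1/p)/\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound is Lemma~\ref{lem:ub}. For the lower bound, take $A=\frac13$ and $p=n^{-h}$ in Lemma~\ref{lem:lb}. A compliant contract with payroll $B\le1$ has utility at most $(1-B)(3B+1)h\le\frac43h$, while $\OPT\ge\frac23$.
\end{proof}

To compute $\Lambda$, it is enough to consider vectors with two pay levels. The calculations, given in Appendix~\ref{app:all}, yield the following.

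\begin{corollary}\label{cor:rates}
Consider additive, submodular or XOS rewards, and fix $\beta\ge1$ and $\tau>0$.
\begin{enumerate}
\item[(a)] A cap $\beta$ on the wage ratio, or $\tau$ on the coefficient of variation, has price $\Theta(\log n/\log\log n)$.
\item[(b)] A cap $\tau$ on the Theil index has price $\Theta(\sqrt{\log n})$.
\item[(c)] Any rules $\R_1,\dots,\R_k$ satisfy $\PoND(\bigcap_j\R_j,n)\le26\max_j\PoND(\R_j,n)$.
\end{enumerate}
\end{corollary}

We end the section with the scope of Theorem~\ref{thm:all}. The proofs, and the definition of combinatorial actions, are also in Appendix~\ref{app:all}.

\begin{proposition}\label{prop:scope}
Let $\R$ be a rule.
\begin{enumerate}
\item[(a)] For XOS rewards, the price remains $\Theta(1/h)$ if the objective is the reward $f(S)$ or the welfare $f(S)-c(S)$, maximized over contracts with payroll at most $1$.
\item[(b)] For XOS rewards, the price for the principal's utility remains $\Theta(1/h)$ under combinatorial actions with positive costs.
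\item[(c)] For subadditive rewards, if $\R$ is fixed and excludes some pay vector, then $\PoND(\R,n)=\Theta(\sqrt n)$.
\end{enumerate}
The constants in (a) and (b) are absolute. The lower-bound constant in (c) depends on $\R$.
\end{proposition}

\section{Exact PoND for Many Agents}\label{sec:exact}

Theorem~\ref{thm:all} shows that a fixed rule has bounded price exactly when $\eta>0$. For such rules the constant itself matters, and we now compute it. Throughout this section, $f$ is submodular.

\begin{theorem}\label{thm:exact}
Let $\R$ be a rule with limiting allowance $\eta>0$, and let $\rho(\eta)=\max\{1/\eta,\,1+\sqrt{1-\eta}\}$. For submodular rewards,
\[
\rho(\eta)\le\PoND(\R,\infty)\le\max\{\rho(\eta),\,3-2\eta\}\le1.1\,\rho(\eta).
\]
In particular, the price is $1/\eta$ if $\eta\le\frac12$, and $1+\sqrt{1-\eta}$ if $\eta\ge\frac34$. The lower bound holds already for additive rewards.
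\end{theorem}

We first reduce the upper bound to wage floors.

\begin{lemma}\label{lem:floor}
If $0<\eps<\eta_\R$, then $\F_\eps\subseteq\R$.
\end{lemma}

\begin{proof}
Let $v\in\F_\eps$ have length $s$. Its $s-k$ smallest entries have a share of at least $(1-\eps)(1-k/s)$, so $L_v(k/s)\le\eps+(1-\eps)k/s$. Choose $p\in(0,1/s]$ with $\eps+p<\eta$, and then $w\in\R$ with $L_w(p)\ge\eps+p$. The inequality $L_w(t)\ge\eps+(1-\eps)t$ holds at $t=p$ and $t=1$, hence on $[p,1]$ by concavity. So $L_v\le L_w$ at every point $k/s$, and by concavity everywhere.
\end{proof}

For nonempty $T\subseteq S^*$, define its \emph{dispersion}
\[
D(T)=\alpha(T)-|T|\min_{i\in T}\alpha_i .
\]

\begin{lemma}\label{lem:hire}
If $\max\{\alpha(T),D(T)/\eps\}\le B<1$, then $\OPT_{\F_\eps}\ge(1-B)\,a(T)$.
\end{lemma}

\begin{proof}
Pay $\alpha_i+(B-\alpha(T))/|T|$ to each $i\in T$. This is a contract, because by submodularity marginal contributions in $T$ are at least those in $S^*$. The payroll is $B$, and the lowest payment is $(B-D(T))/|T|\ge(1-\eps)B/|T|$. Finally, $f(T)\ge a(T)$.
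\end{proof}

An exact bound leaves no room for the rounding loss of a partition. We instead sample a subteam of small dispersion that contains every agent with the same probability. The tool is systematic sampling on a circle \cite{M49}. Dispersion ignores the payment of a cheapest member, which takes care of the agent who overflows the sampling window, unless the window wraps around the circle. To handle that case, we first remove a prefix of the team, and use its excess payroll to open a gap in the circle.

\begin{lemma}\label{lem:circle}
If $0<\eps\le\frac12$, then $\OPT_{\F_\eps}\ge\eps\cdot\OPT$.
\end{lemma}

\begin{proof}
Call $T\subseteq S^*$ \emph{flat} if it is empty or $D(T)\le\eps A$. We construct a random flat set that contains each agent of $S^*$ with probability at least $\eps$. Some flat set then has $a(T)\ge\eps\,a(S^*)$, and Lemma~\ref{lem:hire} with $B=A$ finishes the proof.

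Singletons are flat. Let $G=[k]$ be the longest flat prefix. If $k=m$, we are done. Otherwise put $z=\alpha_{k+1}$. As $[k+1]$ is not flat, $\alpha(G)-kz>\eps A$, and therefore
\[
\alpha(S^*\setminus G)<(1-\eps)A-z .
\]
Take a circle of circumference $(1-\eps)A$. Place on it consecutive half-open arcs of lengths $\alpha_{k+1},\dots,\alpha_m$, one for each agent outside $G$. Between the end of the last arc and the start of the first there remains a gap of length more than $z$.

Choose a uniformly random half-open window of length $\eps A$ on the circle. It fits because $\eps\le\frac12$. Let $W$ be the set of agents whose arcs start in the window. Each agent outside $G$ lies in $W$ with probability $\eps/(1-\eps)$.

We claim that $W$ is flat. Assume it is nonempty, and list its members in the order in which the window meets their starting points. The arcs of all members but the last lie inside the window. There are two cases.
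\begin{itemize}
\item The list is increasing. Then the last member has the smallest payment in $W$, so $D(W)\le\alpha(W)-\min_{i\in W}\alpha_i\le\eps A$.
\item The list passes from $m$ to $k+1$. Then the window also contains the gap, which is longer than the arc of the last member. So $D(W)\le\alpha(W)\le\eps A$.
\end{itemize}

Output $G$ with probability $\eps$ and $W$ with probability $1-\eps$. Each agent is selected with probability exactly $\eps$.
\end{proof}

For looser floors, it suffices to hire the whole team or one of two parts of it. We defer the calculation to Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:loose}
If $\frac12\le\eps<1$, then $\OPT\le\max\{1+\sqrt{1-\eps},\,3-2\eps\}\cdot\OPT_{\F_\eps}$.
\end{lemma}

The lower bound uses the harmonic instance and an instance with one expensive agent.

\begin{lemma}\label{lem:exactlb}
If $\eta>0$, then $\PoND(\R,\infty)\ge\rho(\eta)$ for additive rewards.
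\end{lemma}

\begin{proof}
The harmonic instance with $A=\frac12$ has $\OPT\ge\frac12$. Since $2B(1-B)\le\frac12$, Lemma~\ref{lem:lb} gives $\OPT_\R\le\frac12\Lambda(p)+\ln(1/p)/\ln n$. Letting $n\to\infty$ and then $p\to0$ proves the bound $1/\eta$.

For the other bound, assume $\eta<1$ and put $\sigma=\sqrt{1-\eta}$. One \emph{star} has reward $\frac1{1+\sigma}$, and $n-1$ \emph{helpers} share reward $\frac\sigma{1+\sigma}$ equally. Choose the costs so that the star requires payment $1-\sigma$ and each helper requires $1/n^2$. Hiring everyone gives $\OPT\ge\sigma-o(1)$. A compliant contract is of one of three kinds.
\begin{itemize}
\item It omits the star. Then its reward is at most $\frac\sigma{1+\sigma}$.
\item It hires the star and at most $\sqrt n$ helpers. Then its reward is at most $\frac1{1+\sigma}+o(1)$, and its payroll is at least $1-\sigma$.
\item It hires the star and more than $\sqrt n$ helpers. Then its payroll $B$ satisfies $1-\sigma\le B\Lambda(n^{-1/2})$, so $B\ge\frac{1-\sigma}{\eta}-o(1)=\frac1{1+\sigma}-o(1)$.
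\end{itemize}
In each case the utility is at most $\frac\sigma{1+\sigma}+o(1)$. The price is thus at least $1+\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Lemma~\ref{lem:exactlb}. For the upper bound, combine Lemma~\ref{lem:floor} with Lemma~\ref{lem:circle} if $\eta\le\frac12$, or with Lemma~\ref{lem:loose} if $\eta>\frac12$, and let $\eps$ increase to $\eta$.

It remains to compare the bounds. Put $\sigma=\sqrt{1-\eta}$, so that $3-2\eta=1+2\sigma^2$. If $\eta\le\frac12$, then $1/\eta\ge3-2\eta\ge1+\sigma$. If $\eta\ge\frac34$, then $1+\sigma\ge3-2\eta\ge1/\eta$. Finally, $\eta(3-2\eta)\le\frac{35}{32}<1.1$ for $\eta\le\frac58$, and $1+2\sigma^2\le1.1(1+\sigma)$ for $\eta\ge\frac58$.
\end{proof}

\begin{corollary}\label{cor:gini}
Let rewards be submodular and $0<\gamma\le\frac12$. Every instance has a contract with utility at least $\gamma\cdot\OPT$ that lies in $\F_\gamma$ and whose Gini index and Atkinson indices are all at most $\gamma$. Each of these constraints, imposed alone, has $\PoND(\R,\infty)=1/\gamma$.
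\end{corollary}

The short proof is in Appendix~\ref{app:exact}.

\section{Computing Compliant Contracts}\label{sec:alg}

So far the benchmark has been the unconstrained optimum. We now compete with the best compliant contract on the given instance. A \emph{value query} returns $f(S)$, and a \emph{membership query} tells whether a rational pay vector lies in $\R$.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, for every rule $\R$ and every submodular instance, finds a compliant contract with utility at least $\OPT_\R/543$. It makes $O(n^4)$ value queries and $O(n^2)$ membership queries.
\end{theorem}

The algorithm chooses the payments first and the agents second. A \emph{menu} is given by an integer $d\ge1$ with $2^d-1\le n$ and by powers of two
\[
\tfrac12\ge x_0\ge\dots\ge x_{d-1}>\tfrac1{8n}.
\]
It has $2^t$ \emph{slots} with payment $x_t$ for each $t$. The menu is \emph{valid} if the vector of all its slot payments is $\frac12$-payable. By Lemma~\ref{lem:fill}(b), one membership query decides validity. A menu is described by a multiset of at most $\log_2(n+1)$ values from a set of at most $\log_2(8n)$, so there are at most $8n(n+1)$ menus. Enumerations of this kind are standard in minimum-norm optimization \cite{CS19}.

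Given a contract $(S,w)$, say that $O\subseteq S$ \emph{fits} a menu if its members can be put in distinct slots so that each $i\in O$ receives at least $4w_i$.

\begin{lemma}\label{lem:menu}
Let $([s],w)$ be compliant, with payroll at most $1$, $w_1\ge\dots\ge w_s$ and $s\ge32$. There is a valid menu such that $\{32,\dots,s\}$ is a union of $64$ sets that each fit it.
\end{lemma}

\begin{proof}
Put $k_t=32(2^{t+1}-1)$. Let $d\ge1$ satisfy $k_{d-1}\le s<k_d$, and let $s'=2^d-1$, so that $32s'\le s$. For $0\le t<d$, let $x_t$ be the largest power of two not exceeding $8w_{k_t}+\frac1{4n}$. The $x_t$ are nonincreasing, and $x_t>4w_{k_t}+\frac1{8n}$.

Let $y$ list the $s'$ slot payments in nonincreasing order. If $2^t\le j<2^{t+1}$, then $32j\le k_t$, so $y_j=x_t\le8w_{32j}+\frac1{4n}$. For $k\le s'$ it follows that
\[
\Top_k(y)\le\tfrac14\Top_{32k}(w)+\frac k{4n}\le\tfrac14L_w(32k/s)+\frac k{4s'}\le\tfrac12L_w(k/s').
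\]
In particular $x_0\le\frac12$, and we have a valid menu.

For each $t<d$, at most $64\cdot2^t$ agents have an index in $[k_t,k_{t+1})$, and each of them has $4w_i\le x_t$. Distribute them among $64$ sets, at most $2^t$ to each.
\end{proof}

We assign agents to a menu by the cost-scaled greedy method of \cite{NET21}.

\begin{lemma}\label{lem:greedy}
Given a valid menu, $O(n^2)$ value queries suffice to find a compliant contract whose utility is at least $f(O)/8$ for every contract $(S,w)$ and every $O\subseteq S$ that fits the menu.
\end{lemma}

\begin{proof}
Start with $T=\emptyset$ and process the slots in any order. At a slot with payment $y$, find an unassigned agent $i$ maximizing $f(i\mid T)-2c_i/y$. If this \emph{gain} is positive, assign $i$ to the slot, add him to $T$, and set $z_i=y$. Otherwise leave the slot empty, with gain $0$. For the final set $T$, let $C=\sum_{i\in T}c_i/z_i$. The gains sum to $f(T)-2C$.

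Suppose $O$ fits the menu, with $o\in O$ in a slot of payment $y\ge4w_o$. The gain at that slot is at least $f(o\mid T)-2c_o/y$. If $o$ was unassigned at the time, this follows from the greedy choice and submodularity. Otherwise it holds because $f(o\mid T)=0$. Moreover,
\[
\sum_{o\in O}\frac{c_o}{w_o}\le\sum_{o\in O}f(o\mid S\setminus\{o\})\le f(O)
\]
by \eqref{eq:support}. Summing the gains and using submodularity,
\[
f(T)-2C\ge\sum_{o\in O}f(o\mid T)-\tfrac12f(O)\ge\tfrac12f(O)-f(T).
\]
Hence $f(T)-C\ge f(O)/4$.

Next, while some $i\in T$ has $z_if(i\mid T\setminus\{i\})<c_i$, remove him. Each removal increases $f(T)-\sum_{i\in T}c_i/z_i$, so at the end $f(T)\ge f(O)/4$. If $T$ is empty, return the empty contract. Otherwise return $T$ with the filling of $(z_i)_{i\in T}$ to $\frac12$. This contract is compliant by Lemma~\ref{lem:fill}, and its utility is $f(T)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
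Apply Lemma~\ref{lem:greedy} to every valid menu. Also consider the empty contract and, for each $i$ with $f(\{i\})>c_i$, the single-agent contract with utility $f(\{i\})-c_i$. Return the best candidate, and let $\ALG$ be its utility.

Let $([s],w)$ be any compliant contract with payroll $B\le1$, with agents sorted by decreasing payment. Each member has $c_i\le w_if(\{i\})$, so $(1-B)f(\{i\})\le f(\{i\})-c_i\le\ALG$. By Lemmas~\ref{lem:menu} and~\ref{lem:greedy}, the members after the first $31$, if any, are covered by $64$ sets of reward at most $8\,\ALG$ each. Subadditivity gives $(1-B)f([s])\le(31+512)\ALG$.
\end{proof}

\section{Conclusion}

For XOS rewards, the price of a Lorenz-consistent pay rule is determined, up to a constant factor, by how much of the payroll it lets a small group receive. Rules that force this share to vanish have unbounded price, at a rate that can be read from $\Lambda$. All other rules contain a wage floor, and their price is bounded however many agents there are.

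We have not found the exact limiting price for $\frac12<\eta<\frac34$, where our bounds differ by less than $10\%$. We conjecture that it equals $\rho(\eta)$ there as well. Exact prices for XOS rewards also remain open, as does an analogue of Theorem~\ref{thm:alg} for XOS rewards with demand queries.

\begin{thebibliography}{99}

\bibitem{A70} A.~B. Atkinson. On the measurement of inequality. \emph{Journal of Economic Theory}, 2(3), 1970.

\bibitem{BFN06} M.~Babaioff, M.~Feldman, and N.~Nisan. Combinatorial agency. In \emph{EC}, 2006.

\bibitem{BMSW24} S.~Banerjee, K.~Munagala, Y.~Shen, and K.~Wang. Fair price discrimination. In \emph{SODA}, 2024. arXiv:2305.07006.

\bibitem{BFT11} D.~Bertsimas, V.~F. Farias, and N.~Trichakis. The price of fairness. \emph{Operations Research}, 59(1), 2011.

\bibitem{BDLPR26} J.~Br\"ustle, P.~D\"utting, S.~Leonardi, T.~Ponitka, and M.~Russo. Anonymous contracts. arXiv:2602.12118, 2026.

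\bibitem{CCL25} M.~Castiglioni, J.~Chen, and Y.~Li. Fair team contracts. arXiv:2512.19388, 2025.

\bibitem{CS19} D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{STOC}, 2019.

\bibitem{DLS26} K.~Ding, B.~Li, and A.~Sun. Multi-agent non-discriminatory contracts. arXiv:2601.16835, 2026.

\bibitem{DEFK23} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Multi-agent contracts. In \emph{STOC}, 2023.

\bibitem{DEFK25} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Multi-agent combinatorial contracts. In \emph{SODA}, 2025.

\bibitem{DEFK25b} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. Preprint, 2025.

\bibitem{EFMS26} T.~Ezra, M.~Feldman, M.~Molina, and M.~Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

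\bibitem{FGPS25} M.~Feldman, Y.~Gal-Tzur, T.~Ponitka, and M.~Schlesinger. Budget-feasible contracts. In \emph{EC}, 2025.

\bibitem{FGPS26} M.~Feldman, Y.~Gal-Tzur, T.~Ponitka, and M.~Schlesinger. Equal-pay contracts. arXiv:2601.15478, 2026.

\bibitem{FMX24} Y.~Feng, M.~Ma, and M.~Xiao. Price of non-discrimination in public combinatorial contracts. Preprint, 2024.

\bibitem{F85} J.~E. Foster. Inequality measurement. In H.~P. Young, editor, \emph{Fair Allocation}. American Mathematical Society, 1985.

\bibitem{H82} B.~Holmstr\"om. Moral hazard in teams. \emph{Bell Journal of Economics}, 13(2), 1982.

\bibitem{LLN06} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem{M49} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20(3), 1949.

\bibitem{NET21} S.~M. Nikolakaki, A.~Ene, and E.~Terzi. An efficient framework for balancing submodularity and cost. In \emph{KDD}, 2021.

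\end{thebibliography}

\appendix
\section*{Appendix}

\section{Missing Proofs from Section~\ref{sec:all}}\label{app:all}

For rational $p\in(0,1)$ and $t\in[p,1)$, let $v(p,t)$ be a pay vector in which a $p$ fraction of the agents share a fraction $t$ of the payroll equally, and the others share the rest equally. Its curve is linear on $[0,p]$ and on $[p,1]$. So by concavity, $L_w(p)\ge t$ implies $L_{v(p,t)}\le L_w$. Consequently
\begin{equation}\label{eq:two}
\Lambda_\R(p)=\sup\{t:v(p,t)\in\R\},
\end{equation}
and the set on the right is an interval with left endpoint $p$. Values at irrational $p$ follow by continuity.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For a fixed rule, $p=n^{-h}$ tends to $0$ as $n\to\infty$, because $p\le\Lambda(p)=h=\ln(1/p)/\ln n$.

(a) The wage ratio of $v(p,t)$ is $\frac{t(1-p)}{p(1-t)}$, and its coefficient of variation is $\frac{t-p}{\sqrt{p(1-p)}}$. By \eqref{eq:two}, for small $p$ the two rules have, respectively,
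\[
\Lambda(p)=\frac{\beta p}{1+(\beta-1)p},\qquad \Lambda(p)=p+\tau\sqrt{p(1-p)} .
\]
Thus $h=\Theta(n^{-\kappa h})$ with $\kappa=1$ or $\kappa=\frac12$. Setting $u=\kappa h\ln n$ gives $ue^u=\Theta(\ln n)$, so $u\sim\ln\ln n$. Now apply Theorem~\ref{thm:all}.

(b) The Theil index of $v(p,t)$ is
\[
t\ln\frac1p+(1-t)\ln\frac1{1-p}-H(t),
\]
where $H(t)=-t\ln t-(1-t)\ln(1-t)\le\ln2$. As $t$ goes from $p$ to $1$, the index increases continuously from $0$ to $\ln(1/p)$. So for small $p$ it equals $\tau$ at $t=\Lambda(p)$. Then $t\ln(1/p)\le\tau+\ln2$, so $t\to0$ as $p\to0$. The last two terms therefore vanish, and $\Lambda(p)\sim\tau/\ln(1/p)$. Hence $h\sim\tau/(h\ln n)$, that is, $h\sim\sqrt{\tau/\ln n}$.

(c) The intersection $\R$ is a rule, and \eqref{eq:two} gives $\Lambda_\R=\min_j\Lambda_{\R_j}$. For any rule and $t\in(0,1]$, we have $t\le h$ if and only if $\Lambda(n^{-t})\ge t$. Hence $h_\R=\min_jh_{\R_j}$, and the two bounds of Theorem~\ref{thm:all} give the claim.
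\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scope}(a)]
Run the proof of Lemma~\ref{lem:ub} on a contract that is optimal for the new objective. There are at most $10/\eps$ groups. A singleton $\{i\}$ yields reward at least $a_i$ and welfare at least $a_i-c_i$. Any other group $G$ has all $x_i\le\frac12$, so its contract has reward and welfare at least $\Phi(T)\ge a(G)/2$. Summing over the groups bounds the price by $20/h$.

In the harmonic instance with $A=\frac13$, hiring everyone gives reward $1$ and welfare at least $\frac23$. By Lemma~\ref{lem:lb}, compliant contracts with payroll at most $1$ have reward at most $4h$. So the price is at least $1/(6h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scope}(b)]
In the model of \cite{DEFK25}, the agents own disjoint finite sets of actions with additive costs, and $f$ is defined on sets of actions. Agent $i$ chooses a subset $S_i$ of his actions, and at the profile $S=\bigcup_jS_j$ has utility $\alpha_if(S)-c(S_i)$. The principal chooses the payments and a pure equilibrium. The rule applies to the vector of positive payments.

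The lower bound of Theorem~\ref{thm:all} carries over, since with binary actions paying shirkers does not help. By Lemma~\ref{lem:fill}, their payments can be deleted and the others filled to the same payroll.

For the upper bound, let $(\alpha,S)$ be optimal, and let $a$ be supporting weights of $S$. Unpaid agents take no actions. Write $S_G=\bigcup_{i\in G}S_i$. Since agent $i$ could do nothing,
\[
c(S_i)\le\alpha_i\big(f(S)-f(S\setminus S_i)\big)\le\alpha_i\,a(S_i).
\]
Let agent $1$ have the highest payment, so that $\alpha_i\le\frac12$ for $i\ne1$. Apply Lemma~\ref{lem:part} to the other paid agents with $x=\frac32\alpha$ and $B=\frac34$. This gives at most $6/\eps$ groups. All are $\frac34$-payable, including the singletons.

Offer a group $G$ the filling $y$ of its payments to $\frac34$, and pay nobody else. Let $Y$ maximize $\Phi(Y)=f(Y)-\sum_{i\in G}c(Y_i)/y_i$ over sets of actions owned by $G$. A deviation changes the utility of $i\in G$ by $y_i$ times the change in $\Phi$, so $Y$ is an equilibrium. Its reward is at least
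\[
\Phi(S_G)\ge f(S_G)-\tfrac23a(S_G)\ge\tfrac13f(S_G).
\]
Hence $f(S_G)\le12\,\OPT_\R$. By subadditivity, and letting $\eps$ tend to $h$,
\[
V:=f(S\setminus S_1)\le\frac{72}{h}\OPT_\R .
\]

Now offer agent $1$ alone the payment $y=(1+\alpha_1)/2$, and let $Y$ be his best response. Then $yf(Y)-c(Y)\ge yf(S_1)-c(S_1)$. In the original equilibrium he weakly prefers $S_1$ to $Y$, so subadditivity and monotonicity give
\[
\alpha_1\big(f(S_1)+V\big)-c(S_1)\ge\alpha_1f(Y)-c(Y).
\]
Add these inequalities and use $y-\alpha_1=1-y=(1-\alpha_1)/2$ to get
\[
\OPT_\R\ge(1-y)f(Y)\ge\tfrac12(1-\alpha_1)f(S_1)-V .
\]
Therefore $\OPT\le(1-\alpha_1)f(S_1)+V\le2\,\OPT_\R+3V\le\frac{218}{h}\OPT_\R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scope}(c)]
By \cite[Corollary~4.16]{EFMS26}, every instance with normalized monotone subadditive rewards has an equal-pay contract with utility at least $\OPT/(8000\sqrt n)$. Payments to shirkers can be dropped, and equal pay complies with every rule. This gives the upper bound.

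The lower bound is in the style of the subadditive constructions of \cite{DEFK23,FGPS26}. Every pay vector lies in some wage floor, so Lemma~\ref{lem:floor} shows that $\eta<1$. Put $\delta=(1-\Lambda(1/n))/2$, which tends to $(1-\eta)/2>0$, and take $n$ large. With $Z=2+\sqrt n$, define $f(\emptyset)=0$, $f(N)=1$, and
\[
f(S)=\frac{1+|S|/\sqrt n}{Z}\qquad\text{otherwise}.
\]
This function is monotone. It is subadditive, since nonempty sets $S,T$ satisfy $Z(f(S)+f(T))\ge2+|S\cup T|/\sqrt n\ge Zf(S\cup T)$.

Each agent's marginal contribution in $N$ is $\mu=(1+1/\sqrt n)/Z$. Set $c_1=\Lambda(1/n)\mu$, and $c_i=\delta\mu/n$ for $i\ne1$. Hiring everyone gives $\OPT\ge1-\Lambda(1/n)-\delta=\delta$.

A compliant contract with team $N$ pays agent $1$ at least $\Lambda(1/n)$, which is at most a $\Lambda(1/n)$ share of the payroll. Its payroll is therefore at least $1$. In a team of size between $2$ and $n-1$, every member $i\ne1$ requires at least $\delta/\sqrt n$. So every compliant contract with positive utility hires at most $1+\sqrt n/\delta$ agents, and has reward at most $(2+1/\delta)/Z\le2/(\delta\sqrt n)$. The price is at least $\delta^2\sqrt n/2$.
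\end{proof}

\section{Missing Proofs from Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:loose}]
Write $U=\OPT_{\F_\eps}$, $\sigma=\sqrt{1-\eps}$ and $A_0=\max\{1-\sigma,\,2\eps/3\}$. Note that $A_0<\eps$.

First suppose $A\le A_0$. Lemma~\ref{lem:hire} with $T=S^*$ and $B=A/\eps$ gives
\[
\frac{\OPT}{U}\le\frac{1-A}{1-A/\eps}.
\]
The right side increases with $A$ on $[0,\eps)$. It equals $1+\sigma$ at $A=1-\sigma$ and $3-2\eps$ at $A=2\eps/3$, which proves the claim in this case.

Now suppose $A>A_0$. Let $G$ be the shortest prefix of $S^*$ with $g:=\alpha(G)\ge A/2$. Then $D(G)\le g-\min_{i\in G}\alpha_i<A/2$. Put $b=A/(2\eps)$, so that $A/2\le b\le A$. Apply Lemma~\ref{lem:hire} to $G$ with payroll $\max\{g,b\}$, and to $S^*\setminus G$, if it is nonempty, with payroll $(A-g)/\eps\le b$. This yields
\[
\frac{a(S^*)}{U}\le\frac1{1-\max\{g,b\}}+\frac1{1-(A-g)/\eps}.
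\]
For $A/2\le g\le b$, the right side is at most $2/(1-b)$. On $[b,A]$ it is convex in $g$, and at $g=A$ it equals $\frac1{1-A}+1$. Multiplying by $1-A$, we obtain
\[
\frac{\OPT}{U}\le\max\left\{\frac{2(1-A)}{1-A/(2\eps)},\ 2-A\right\}.
\]
The first term is nonincreasing in $A$ because $2\eps\ge1$, and it equals $3-2\eps$ at $A=2\eps/3$. The second term is at most $1+\sigma$ because $A>1-\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gini}]
The proof of Lemma~\ref{lem:circle} with $\eps=\gamma$ produces a contract in $\F_\gamma$ with utility at least $\gamma\cdot\OPT$. Its relative payments are $r_i=1-\gamma+e_i$, where the $e_i\ge0$ have mean $\gamma$. Since $|r_i-r_j|\le e_i+e_j$, its Gini index is at most $\gamma$. Every power mean of the $r_i$ is at least $1-\gamma$, so every Atkinson index is at most $\gamma$.

By Theorem~\ref{thm:exact}, it remains to show that each constraint has $\eta=\gamma$. Fix $t\in(0,1)$ and let $p\to0$. For the vector $v(p,t)$, the quantity $1-\min_ir_i=\frac{t-p}{1-p}$ and the Gini index $t-p$ both tend to $t$. The Atkinson index of order $\theta\ne0$ is
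\[
1-\big(p^{1-\theta}t^\theta+(1-p)^{1-\theta}(1-t)^\theta\big)^{1/\theta},
\]
and that of order $0$ is $1-(t/p)^p\big(\frac{1-t}{1-p}\big)^{1-p}$. These also tend to $t$, since $\theta<1$. So for all small $p$, the vector $v(p,t)$ satisfies the constraint if $t<\gamma$ and violates it if $t>\gamma$. By \eqref{eq:two}, $\eta=\gamma$.
\end{proof}

\end{document}
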